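\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\DY}{\f{DY}}
\newcommand{\synth}{\f{synth}}
\newcommand{\cl}{\f{cl}}
\newcommand{\leak}{\f{leak}}
\newcommand{\at}{\f{at}}
\newcommand{\nb}{\f{nb}}
\newcommand{\scp}{\f{sc}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sys}{\mathbb{S}}
\newcommand{\PSP}{\mathrm{PSP}}

\title{Well-Typed Dolev--Yao Secrecy with Unbounded Freshness:\\
One Join per Session Is Decidable, Two Are Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

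\begin{abstract}
Boureanu, Ramanujam and Swain study parameterised Dolev--Yao secrecy under two assumptions: substitutions are well-typed, and each role draws its nonces from a bounded pool. We keep the first assumption and replace the second by a strictly weaker one that allows unboundedly many fresh nonces.

A session \emph{joins} two other sessions if one of its messages contains fresh values of both. We prove that well-typed secrecy is \textbf{decidable and 2-EXPTIME-complete when each session makes at most one join}, and \textbf{undecidable with two}. Whether a protocol satisfies the one-join condition is itself decidable. The model includes compound keys, disequality tests and the Diffie--Hellman commutation equation. If each session accepts fresh values from at most one other session, the problem is EXPTIME-complete, as it is under bounded freshness.

For the decidable cases we give cut-offs on the system size whose exponential height is optimal. We also show that the cut-off proposed earlier for bounded freshness is too small when each agent executes its role once. The main step is a counting argument that unfolds every one-join attack into an attack of small treewidth.
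\end{abstract}

\section{Introduction}

\paragraph{Context and motivation.}
In the Dolev--Yao model~\cite{DY83}, a protocol with unboundedly many sessions can use fresh nonces as an unbounded memory. Secrecy is therefore undecidable even for messages of bounded size~\cite{DLMS04}. Boureanu, Ramanujam and Swain~\cite{BRS26} treat the number of agents per role as a parameter, an agent being one session of a role. They ask whether a system of some size leaks a secret, and how large that system has to be. Their main theorem states that the question is decidable, with a cut-off, when substitutions are well-typed and all agents of a role $X$ share a pool of $k_X$ nonces.

\paragraph{The price of bounded freshness.}
A bounded pool forces nonces to repeat. As the first example of~\cite{BRS26} shows, repetition can break a protocol that is secure with fresh nonces. A procedure for bounded freshness cannot certify such a protocol. We ask how much of this hypothesis is needed.

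\paragraph{From counting nonces to counting joins.}
We restrict how agents combine fresh values, and place no bound on how many exist. The \emph{sources} of an agent are the other agents whose fresh values it handles. The agent \emph{joins} two of its sources if values of both occur in a single message that it sends or receives. Constants, pool values and the agent's own nonces do not count. Under bounded freshness, no agent has any source. Our condition allows an agent any number of sources and one joined pair, which may occur in any number of its messages. The Needham--Schroeder--Lowe and Yahalom protocols satisfy it.

\paragraph{Why one join is the threshold.}
An agent and a pair that it joins form a triangle. With one join per agent, every set of triangles has at least as many vertices as triangles. Now list a family of triangles that is connected through shared edges, so that each triangle shares an edge with an earlier one. Each brings at most one new vertex, so at most two bring none. The family is therefore a tree up to two exceptional vertices. Different families exchange only information about single agents, which lets us unfold the cycles between them. Two joins per agent suffice to build a triangulated grid, and hence to simulate a counter machine.

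\paragraph{Summary of comparisons.}
Table~\ref{tab:main} lists the results. The setting of~\cite{BRS26} lies in the first row. EXPTIME-completeness for bounded nonces goes back to~\cite{DLMS04}, and we do not claim it as new.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\linewidth}{@{}Xll@{}}
\toprule
\textbf{Each agent has} & \textbf{Well-typed secrecy} & \textbf{Cut-off}\\
\midrule
no source (includes bounded freshness) & EXPTIME-complete & exponential\\
at most one source & EXPTIME-complete & doubly exponential\\
at most two sources & 2-EXPTIME-complete & triply exponential\\
any number of sources, at most one join & 2-EXPTIME-complete & triply exponential\\
at most three sources and two joins & undecidable & none computable\\
\bottomrule
\end{tabularx}
\caption{Parameterised secrecy by sources and joins (Theorem~\ref{thm:main}). Pool sizes are in binary.}
\label{tab:main}
\end{table}

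\paragraph{Contribution.}
We extend the decidability theorem of~\cite{BRS26} from bounded freshness to well-typed one-join protocols with unbounded freshness. We determine the complexity, show that two joins give undecidability, and decide membership in the class. The proof covers compound keys, which were left open in~\cite{BRS26}, and the equation $(g^x)^y=(g^y)^x$. We also replace the cut-off $k_X$ of~\cite{BRS26}, which fails for agents that run their role once (Section~\ref{sec:ex2}). No proof below relies on a result of that paper.

\section{Related Work}

\subsection{Decidable Classes of Protocols}

Durgin, Lincoln, Mitchell and Scedrov~\cite{DLMS04} show that, for bounded message size, secrecy is undecidable with unboundedly many nonces and EXPTIME-complete with boundedly many. A bounded model with freshness checks is NEXPTIME-complete~\cite{TBEB08}. With disequality tests, unboundedly many intruder nonces already give undecidability~\cite{LV07}. Comon-Lundh and Cortier~\cite{CC03} allow untyped messages, but require finitely many nonces and at most one blind copy per step.

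Several decidable classes allow unboundedly many nonces. Ramanujam and Suresh~\cite{RS03} require a strong form of tagging. Fr\"oschle~\cite{Fro15}, Chr\'etien, Cortier and Delaune~\cite{CCD15}, and Cortier, Delaune and Sundararajan~\cite{CDS21} require well-founded or acyclic dependencies between messages. The closest work is that of D'Osualdo, Ong and Tiu~\cite{DOT17} and D'Osualdo and Stutz~\cite{DS20}. They bound message size and assume \emph{depth-boundedness}, which excludes arbitrarily long chains of secret nonces linked by ciphertexts.

Our class needs no tags, allows a role to feed its own input, and allows such chains. The protocols of Proposition~\ref{prop:lower2} use both of the last two features. Conversely, the earlier classes contain roles with many joins, so we do not subsume them.

\subsection{Origins of the Techniques}

Horn clauses are a standard description of protocols~\cite{Bla01}. Ours are ground and are attached to individual agents, so they introduce no false attacks. Locality of intruder deduction is also standard; see~\cite{RT03}. Our unfolding uses graph coverings, as in~\cite{Ang80}, and follows the tree-model method for guarded logics and rules~\cite{Gra99,CGK13}. That method does not apply directly, because a role may combine unrelated nonces and each nonce has just one generating agent, whose choices must agree wherever the nonce is used. Lemma~\ref{lem:cluster} deals with this. It compares the numbers of points and triples, a count familiar from Hrushovski's predimension~\cite{Hru93}.

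Recording the order of derived facts along a tree is in the spirit of the treatment of two-way automata in~\cite{Var98}. The lower bounds use the encrypted facts of~\cite{DLMS04} and the usual simulation of alternating machines by rules that create values~\cite{CGK13}. The boundary between two and three sources resembles that between the prefixes $\forall^2\exists$ and $\forall^3\exists$ in the classical decision problem~\cite{BGG97}.

\bigskip
Sections~\ref{sec:prelim} and~\ref{sec:model} fix the model, and Section~\ref{sec:examples} illustrates it. Section~\ref{sec:scen} turns runs into sets of clauses. Section~\ref{sec:unfold} proves the unfolding theorem, and Section~\ref{sec:decid} derives decidability. Section~\ref{sec:complexity} supplies the remaining bounds and assembles the main theorem. Section~\ref{sec:scope} discusses limitations.

\section{Preliminaries}\label{sec:prelim}

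\subsection{Terms, Types and Deduction}

\paragraph{Terms.}
Every atom and variable has a sort. Terms are built from them with
\[
\langle u,v\rangle,\quad \f{enc}_s(u,v),\quad \f{enc}_{pk}(u,v),\quad
\f{sign}(u,v),\quad \f{pk}(u),\quad \f{hash}(u),\quad \f{dh}(u,v).
\]
Keys may be arbitrary terms. We read $\f{pk}(u)$ also as $g^u$ and $\f{dh}(u,v)$ as $(g^u)^v$, and we identify terms modulo $\f{dh}(u,v)=\f{dh}(v,u)$. Tuples are right-nested pairs.

\paragraph{Typing.}
A \emph{well-typed} substitution maps variables to atoms of the same sort. In~\cite{BRS26}, types extend homomorphically to compound terms. We write a variable of compound type as a pattern of that type with new variables at its leaves, and measure sizes after this expansion.

\paragraph{Deduction.}
The \emph{synthesis rules} are $u_1,\dots,u_r\Rightarrow g(u_1,\dots,u_r)$ for each constructor $g\ne\f{dh}$, and $\f{pk}(u),v\Rightarrow\f{dh}(u,v)$. The \emph{analysis rules} are
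\[
\langle u_1,u_2\rangle\Rightarrow u_i,\qquad
\f{enc}_s(u,v),v\Rightarrow u,\qquad
\f{enc}_{pk}(u,\f{pk}(v)),v\Rightarrow u,\qquad
\f{sign}(u,v)\Rightarrow u.
\]
For a set $K$ of ground terms, $\synth(K)$ is its closure under synthesis and $\DY(K)$ is its closure under all rules. Omitting the synthesis rule for $\f{pk}$, as~\cite{BRS26} does, affects none of the proofs.

\subsection{Locality of Deduction}

The \emph{principal term} of a synthesis rule is its conclusion, and that of an analysis rule is its first premise. Let $\cl(T)$ consist of the subterms of $T$, together with $\f{pk}(u)$ and $\f{pk}(v)$ for every subterm $\f{dh}(u,v)$. Its cardinality is linear in the size of $T$. If the principal term of a rule instance lies in $\cl(T)$, then so do all its terms.

\begin{lemma}[Locality]\label{lem:local}
Let $U=\cl(T)$ for a set $T$ of ground terms, and let $K\subseteq U$. Let $K^*$ be the closure of $K$ under the rule instances with principal term in $U$. Then $\DY(K)=\synth(K^*)$ and $\DY(K)\cap U=K^*$.
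\end{lemma}

\begin{proof}
We have $K^*\subseteq U$, and induction on synthesis gives $\synth(K^*)\cap U=K^*$. It remains to show that $\synth(K^*)$ is closed under analysis. Take an analysis instance with premises in $\synth(K^*)$. If its principal term is in $K^*$, then any other premise is in $\synth(K^*)\cap U=K^*$, so the conclusion is in $K^*$. Otherwise the principal term was obtained by a synthesis rule, and the conclusion is a premise of that rule.
\end{proof}

\subsection{Tree Decompositions}

A \emph{tree decomposition} of a family of sets is a tree whose nodes $z$ carry sets $B_z$, called \emph{bags}, with two properties. Each member of the family is contained in a bag, and the nodes whose bags contain any given element form a connected set. We write $\exp_0(x)=x$ and $\exp_{d+1}(x)=2^{\exp_d(x)}$.

\section{Protocol Model, Sources \& Joins}\label{sec:model}

\subsection{Protocols and Systems of Size $n$}

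\paragraph{Roles.}
A \emph{protocol} $P$ has finitely many constants, including $\leak$, and finitely many roles. A role $X$ has sorted \emph{pool names}, \emph{fresh names} and variables, and a finite sequence of actions over these and the constants. An action is a send $!t$, a receive $?t$, or a test $[t\ne t']$. The terms sent or received are the \emph{messages}. Each variable first occurs in a receive. Each role also has a pool size $k_X\ge1$, written in binary. We put $k=\max_X k_X$, and let $|P|\ge2$ be the number of symbols of $P$ apart from the pool sizes.

\paragraph{Agents and atoms.}
There are infinitely many agents of each role. The \emph{static atoms} are the constants and the atoms $p^1,\dots,p^{k_X}$ for each pool name $p$ of each role $X$. For each fresh name $\nu$ of its role, an agent $v$ \emph{owns} a \emph{fresh atom} $\nu^v$. All these atoms are distinct and have the sorts of their names. A \emph{renaming} is a role-preserving injection on agents. It acts on fresh atoms through their owners.

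\paragraph{Descriptions.}
A \emph{description} of an agent $v$ of role $X$ is a triple $(j,\ell,\sigma)$. Here $j\in\{1,\dots,k_X\}$ is its \emph{class}, $\ell\ge0$ is the number of actions it executes, and $\sigma$ is a well-typed substitution on the variables of the first $\ell$ actions. These actions are instantiated by $\sigma$, by $p\mapsto p^j$ and by $\nu\mapsto\nu^v$. We require the instantiated tests to be true. The agent is \emph{idle} if $\ell=0$.

\paragraph{Runs.}
For $n=(n_X)_X$, the system $\Sys(n)$ has agents $1_X,\dots,(n_X)_X$ of each role $X$. As in~\cite{BRS26}, agent $i_X$ has class $1+((i-1)\bmod k_X)$. A \emph{run} gives each agent a description of that class, using only static atoms and fresh atoms of the system. It then interleaves the instantiated action sequences so that every received term is in $\DY(K)$, where $K$ is the set of terms sent earlier. The run is \emph{leaky} if $\leak$ is deducible from all the terms sent.

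\paragraph{Secrets and intruder knowledge.}
To declare an atom or variable $t$ secret at some point of a role, insert $!\f{enc}_s(\leak,t)$ there. Here $\leak$ has a sort of its own, which occurs in no receive. Initial knowledge is supplied by initial sends. Intruder nonces are supplied by roles of the form $!\nu$. In the absence of tests, one public constant per sort does as well, since replacing the intruder's nonces by these constants preserves runs.

\subsection{Disciplines and Parameterised Secrecy}

\begin{definition}[Sources and joins]
Fix a description of $v$. An agent $x\ne v$ is a \emph{source} of $v$ if an atom owned by $x$ occurs in an instantiated message of $v$. A set $\{x,y\}$ of two distinct sources is a \emph{join} of $v$ if one such message contains atoms of both. We write $\nb(v)$ for the set consisting of $v$ and its sources.
\end{definition}

Let $\f S_d$ be the set of descriptions with at most $d$ sources, and let $\f J$ be the set of those with at most one join. A \emph{discipline} $\K$ is one of
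\[
\f S_0\subseteq\f S_1\subseteq\f S_2\subseteq\f J .
\]
Each discipline is preserved by renaming and by shortening a description. A \emph{$\K$-run} has all its descriptions in $\K$. A \emph{$\K$-protocol} is a protocol all of whose runs, in all systems, are $\K$-runs.

\begin{definition}[Parameterised secrecy]
The problem $\PSP(\K)$ asks, for an arbitrary protocol $P$, whether some $\Sys(n)$ has a leaky $\K$-run. For a $\K$-protocol this is the \emph{parameterised secrecy problem}: whether some $\Sys(n)$ has a leaky run.
\end{definition}

There are simple sufficient conditions. Call a variable \emph{open} if some fresh name of $P$ has its sort. Only open variables can introduce sources. So $P$ is an $\f S_d$-protocol if every role has at most $d$ open variables. It is a $\f J$-protocol if, in every role, at most one pair of open variables ever occurs together in a message. Bounded freshness is the case without fresh names, and every such protocol is an $\f S_0$-protocol.

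\section{Two Examples}\label{sec:examples}

\subsection{Example 1: Key Distribution with Fresh Nonces}

Write $\{t\}_u$ for $\f{enc}_s(t,u)$. Below are the roles of the Yahalom protocol, with public identities omitted outside ciphertexts and the forwarding of the ticket left to the network:
\[
\begin{array}{ll}
A: & !N_A;\quad ?\{B,z,N_A,y\}_{K_{AS}};\quad !\{y\}_z\\[2pt]
B: & ?x;\quad !\{A,x,N_B\}_{K_{BS}};\quad ?\{A,z\}_{K_{BS}};\quad ?\{N_B\}_z\\[2pt]
S: & ?\{A,x,y\}_{K_{BS}};\quad !\{B,K,x,y\}_{K_{AS}};\quad !\{A,K\}_{K_{BS}} .
\end{array}
\]
The names $N_A,N_B,K$ are fresh. We take a copy of each role for every choice of principals from a finite set, some of whom may be compromised. The only pairs of open variables that occur together are $\{y,z\}$ in role $A$ and $\{x,y\}$ in role $S$. So this is a $\f J$-protocol. In Needham--Schroeder--Lowe each role has one open variable, so it is an $\f S_1$-protocol.

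\subsection{Example 2: The Pool Size Is Not a Cut-off}\label{sec:ex2}

Consider a single role $X$ with a pool name $p$ and a variable $b$ of sort bit:
\[
!0;\quad !1;\quad ?b;\quad !\{b\}_p;\quad ?\{0\}_p;\quad ?\{1\}_p;\quad !\leak .
\]
No pool atom is ever deducible, and each agent produces one ciphertext. A leak therefore needs two agents of the same class, and two suffice. For every $k_X$, the least leaky system has $k_X+1$ agents.

The cut-off theorem of~\cite{BRS26} asserts that $k_X$ agents suffice. Its proof merges all agents of a class into one. This step fails when they have received different values, because an agent that executes its role once cannot reproduce both behaviours. Proposition~\ref{prop:lower01} shows that the shortfall can be an exponential factor. The decidability assertion of~\cite{BRS26} remains true, and is a special case of Theorem~\ref{thm:main}.

\section{Scenarios \& Their Clauses}\label{sec:scen}

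We first separate the choices made by agents from the order in which they act.

\begin{definition}[Scenario]
A \emph{scenario} $W$ is a set of agents, each with a description whose sources belong to $W$. Classes are arbitrary, and $W$ may be infinite. It is a \emph{$\K$-scenario} if all its descriptions are in $\K$.
\end{definition}

Let $v$ have a description of length $\ell$, and let $1\le r\le\ell$. We define a set $H(v,r)$ of propositional Horn clauses over ground terms and symbols $\at(v,r)$. If the $r$-th action is a send or a receive, let $t$ be its instantiated message. The clauses are:
\begin{itemize}
\item a clause with conclusion $\at(v,r)$, whose premises are $\at(v,r-1)$ if $r>1$, and $t$ if the action is a receive;
\item the clause $\at(v,r)\Rightarrow t$, if the action is a send;
\item all deduction rule instances with principal term in $\cl(t)$, if the action is a send or a receive.
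\end{itemize}
Put $H(v)=\bigcup_r H(v,r)$ and $H(W)=\bigcup_{v\in W}H(v)$. We write $\vdash$ for Horn derivability, and call $W$ \emph{leaky} if $H(W)\vdash\leak$.

A \emph{letter} is a term or symbol that occurs in $H(v)$ for some agent and some description. The \emph{support} of a term is the set of owners of its fresh atoms, and the support of $\at(v,r)$ is $\{v\}$. The \emph{scope} $\scp(v,r)$ consists of $v$ and the support of $t$; for a test it is $\{v\}$. Every letter of $H(v,r)$ is supported in $\scp(v,r)\subseteq\nb(v)$.

Each $H(v)$ has $O(|P|)$ letters. A term letter is obtained by substituting atoms into one of $O(|P|)$ patterns. Hence, for a set $B$ of $|P|^{O(1)}$ agents, there are at most
\begin{equation}\label{eq:count}
(|P|+k)^{O(|P|)}
\end{equation}
letters supported in $B$. The same bound holds for descriptions of agents of $B$ with sources in $B$. Throughout, we put
\[
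M=(|P|+k)^{|P|^2},
\]
which is singly exponential in the length of the input.

\begin{lemma}[Runs and scenarios]\label{lem:runs}
\leavevmode
\begin{enumerate}
\item Let $W$ consist of the descriptions of a run. Let $K$ be the set of terms sent, and let $U$ be the $\cl$-closure of all its messages. Then $H(W)$ derives $\at(v,r)$ for every executed action, and derives every term of $\DY(K)\cap U$. If the run is leaky, so is $W$.
\item Let $W$ be a finite $\K$-scenario. After a renaming, there is a $\K$-run of a system with $n_X\le k_X|W|$ that executes exactly those instantiated actions $(v,r)$ for which $H(W)\vdash\at(v,r)$. Every term derived by $H(W)$ is deducible at the end of this run.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The set $H(W)$ contains every rule instance with principal term in $U$. Argue by induction along the run. If the terms sent so far are derived, then by Lemma~\ref{lem:local} so is every term of $U$ deducible from them. This gives the $\at$ symbol of the next action, and its message if it is a send. Finally, a deducible atom lies in $K^*\subseteq U$, because synthesis produces no atoms. This applies to $\leak$.

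(2) List the derivable letters without repetition, in an order of derivation. Execute action $(v,r)$ when $\at(v,r)$ is listed. By induction, each listed term is deducible from the terms sent so far. So all receives are enabled, and each agent executes a prefix of its description. If the $i$-th agent of role $X$ in $W$ has class $j$, give it the index $j+(i-1)k_X$. Leave the agents with unused indices idle.
\end{proof}

To decide membership in a discipline, we need a target slightly more general than $\leak$.

\begin{definition}[Goal]
A \emph{goal} for $\K$ is a triple $(Z,\Delta,Q)$. Here $Z$ is a set of at most $|P|+1$ agents, $\Delta$ prescribes $\K$-descriptions with sources in $Z$ for some agents of $Z$, and $Q$ is a set of letters supported in $Z$. A scenario $W$ \emph{meets} the goal if it contains $Z$, agrees with $\Delta$, and $H(W)$ derives every letter of $Q$.
\end{definition}

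Leakiness is the goal $(\emptyset,\emptyset,\{\leak\})$. We may assume that $\leak$ is a letter, since otherwise no run is leaky.

\section{Unfolding One-Join Scenarios}\label{sec:unfold}

\subsection{Clusters}

Fix a finite $\f J$-scenario $W$. Every scope has at most three elements, since three sources in one message would give three joins. Moreover, each agent has at most one scope with three elements. We call such scopes \emph{triples}.

Regard the scopes of $W$ as a family of sets, without repetition. Two scopes are \emph{adjacent} if they share at least two agents. A \emph{cluster} is a connected component of this relation. For a cluster $C$, let $V(C)$ be the union of its scopes. The \emph{clauses of $C$} are those of the sets $H(v,r)$ with $\scp(v,r)\in C$. By definition,
\begin{equation}\label{eq:interface}
\text{a letter occurring in clauses of two different clusters has support of size at most $1$.}
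\end{equation}

\begin{lemma}[Clusters are almost trees]\label{lem:cluster}
Every cluster has a tree decomposition with bags of size at most $5$.
\end{lemma}

\begin{proof}
Distinct sets of size at most two are never adjacent. So a cluster without triples is a single scope, and one bag suffices. In any other cluster $C$, every scope is contained in a triple of $C$. The triples of $C$ are connected among themselves, because two triples adjacent to the same pair are adjacent.

List the triples as $T_1,\dots,T_m$ so that each $T_i$ with $i>1$ is adjacent to some $T_{p(i)}$ with $p(i)<i$. Let $x_i$ be the unique element of $T_i\setminus T_{p(i)}$. Call $i$ \emph{closing} if $x_i\in T_1\cup\dots\cup T_{i-1}$, and let $c$ be the number of closing indices. Then
\[
|V(C)|=3+(m-1-c).
\]
Each triple is a scope of one of its members, and no agent has two triples among its scopes. Hence $|V(C)|\ge m$, and so $c\le2$.

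Let $R=\{x_i: i\text{ is closing}\}$. Take the tree on $\{1,\dots,m\}$ with parent function $p$, and give node $i$ the bag $T_i\cup R$. An agent of $R$ is in every bag. For $x\notin R$, every index $i$ with $x\in T_i$, except the least, satisfies $x\in T_{p(i)}$; otherwise $i$ would be closing with $x_i=x$. So the nodes containing $x$ are connected.
\end{proof}

\subsection{The Unfolding Theorem}

The clusters may still be linked in a complicated way. We remove the cycles between them by copying agents. A \emph{source cycle} is a cyclic sequence of distinct agents, each of which has the next as a source.

\begin{theorem}[Unfolding]\label{thm:unfold}
Suppose that a finite $\K$-scenario meets the goal $(Z,\Delta,Q)$. Then the goal is met by a finite $\K$-scenario whose sets $\nb(v)$ have a finite tree decomposition in which every bag contains $Z$ and has size at most
\[
w=(5+|Z|)(|P|+1).
\]
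If $\K=\f S_1$ and $Z=\emptyset$, this scenario also has no source cycle of length greater than two.
\end{theorem}

\begin{proof}
Let $W$ be the given scenario.

\emph{Step 1: a covering graph.}
Let $G$ be the bipartite graph on the agents and clusters of $W$, with an edge between $x$ and $C$ when $x\in V(C)$. We build a graph $\widetilde G$ whose vertices are \emph{copies} of vertices of $G$. Start with one \emph{base copy} of every vertex, and with only those edges of $G$ that meet $Z$. Identify the agents of $Z$ with their base copies. Then repeat the following in rounds. Whenever $a,b$ are adjacent in $G$ and a copy of $a$ has no neighbouring copy of $b$, attach to it a new leaf that is a copy of $b$.

In the union $\widetilde G$ of all rounds, every copy of $a$ has exactly one neighbouring copy of each neighbour of $a$, and no other neighbours. The graph $\widetilde G-Z$ is a forest, since it starts without edges and each new vertex is attached by at most one edge.

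For a copy $\tilde C$ of a cluster $C$ and for $x\in V(C)$, let $\lambda_{\tilde C}(x)$ be the copy of $x$ adjacent to $\tilde C$. Give copies of agents their original roles. Then $\lambda_{\tilde C}$ is a renaming of $V(C)$. If $\tilde C$ is the base copy, it fixes $Z\cap V(C)$.

\emph{Step 2: descriptions of the copies.}
Let $\tilde v$ be a copy of $v$, and let $x$ be a source of $v$. All scopes of $v$ that contain $x$ contain $\{v,x\}$, so they lie in one cluster $C$. Put $\mu(x)=\lambda_{\tilde C}(x)$, where $\tilde C$ is the copy of $C$ adjacent to $\tilde v$. Put also $\mu(v)=\tilde v$. The map $\mu$ sends each agent of $\nb(v)$ to a copy of itself, so it is injective.

Give $\tilde v$ the description of $v$ renamed by $\mu$. Injectivity preserves the tests and the discipline. We obtain a $\K$-scenario $\widetilde W$. By construction, whenever $\scp(v,r)\in C$ and $\tilde C$ is a copy of $C$,
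\begin{equation}\label{eq:lift}
H(\lambda_{\tilde C}(v),r)=\lambda_{\tilde C}\bigl(H(v,r)\bigr),
\qquad
\scp(\lambda_{\tilde C}(v),r)=\lambda_{\tilde C}\bigl(\scp(v,r)\bigr).
\end{equation}
If $\nb(v)\subseteq Z$, then $\mu$ is the identity for the base copy of $v$. So $\widetilde W$ agrees with $\Delta$.

\emph{Step 3: lifting derivations.}
We claim that if $H(W)\vdash F$ and $F$ occurs in a clause of a cluster $C$, then $H(\widetilde W)\vdash\lambda_{\tilde C}(F)$ for \emph{every} copy $\tilde C$ of $C$.

Use induction on the least height of a derivation of $F$. Let the last clause of such a derivation belong to the cluster $C'$. There is a copy $\tilde C'$ with $\lambda_{\tilde C'}(F)=\lambda_{\tilde C}(F)$, because by~\eqref{eq:interface} one of the following cases applies:
\begin{itemize}
\item If $C'=C$, take $\tilde C'=\tilde C$.
\item If $F$ has support $\{x\}$, take the copy of $C'$ adjacent to $\lambda_{\tilde C}(x)$.
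\item If $F$ has empty support, take any copy of $C'$.
\end{itemize}
By induction, the images under $\lambda_{\tilde C'}$ of the premises of the last clause are derivable. By~\eqref{eq:lift}, the image of the clause is in $H(\widetilde W)$. This proves the claim.

Each $F\in Q$ is derivable in $W$, so it occurs in a clause of some cluster. The renaming of the base copy of that cluster fixes $F$. Hence $\widetilde W$ meets the goal.

\emph{Step 4: a tree decomposition.}
For each copy $\tilde C$, take the decomposition of Lemma~\ref{lem:cluster}, renamed by $\lambda_{\tilde C}$. For each agent $\tilde x\notin Z$, take a node with bag $\{\tilde x\}$. For each edge between $\tilde x$ and $\tilde C$ in $\widetilde G-Z$, connect that node to one node of the tree of $\tilde C$ whose bag contains $\tilde x$. Since $\widetilde G-Z$ is a forest, so is the result. Attach its components to a new node with empty bag, and add $Z$ to all bags. By~\eqref{eq:lift}, this is a tree decomposition of the scopes of $\widetilde W$. It contains every agent, and its bags have size at most $5+|Z|$.

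Let $T_x$ be the connected set of nodes containing an agent $x$ of $\widetilde W$. Replace each bag $B$ by $\bigcup_{v\in B}\nb(v)$. The new bags have size at most $w$, and each $\nb(v)$ is contained in one of them. The nodes that now contain $x$ form the union of the sets $T_v$ with $x\in\nb(v)$. Each of these meets $T_x$, because either $v=x$ or some scope contains both. So the union is connected.

\emph{Step 5: a finite part.}
The derivations of $Q$ use the clauses of finitely many agents. Keep these agents and those of $Z$, with their descriptions. Keep their remaining sources as idle agents, and delete all other agents. This is a finite $\K$-scenario that meets the goal. Restrict the bags to its agents, and restrict the tree to a finite subtree that has a bag for each $\nb(v)$.

Finally, let $\K=\f S_1$ and $Z=\emptyset$. Each cluster is then a single scope with at most two agents. A source cycle of length $r\ge3$ would pass through $r$ distinct cluster copies, and so give a cycle in the forest $\widetilde G$.
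\end{proof}

\section{One-Join Secrecy Is Decidable}\label{sec:decid}

Fix a discipline $\K$, a goal $(Z,\Delta,Q)$ and the number $w$ of Theorem~\ref{thm:unfold}. We search for a scenario one bag at a time. A derivation may cross a bag many times, so we record the order in which the letters over the bag are derived.

\subsection{A Finite Calculus}

A \emph{state} is a tuple $(B,\Lambda,D,Y)$, where
\begin{itemize}
\item $B$ is a set of at most $w$ agents that contains $Z$;
\item $\Lambda$ is a list, without repetition, of some letters supported in $B$;
\item $D\subseteq B$ is the set of agents that have been given a description;
\item $Y$ is a set of letters of $\Lambda$, those that have been justified.
\end{itemize}
For a list or set of letters, ${\cdot}|_{B}$ keeps the letters supported in $B$. States are \emph{generated} by four rules.
\begin{description}
\item[Empty.] Generate any state $(B,\Lambda,\emptyset,\emptyset)$.
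\item[Agent.] Choose $v\in B$ and a $\K$-description of $v$ with sources in $B$, equal to $\Delta(v)$ if that is defined. Generate $(B,\Lambda,\{v\},Y)$ if each $F\in Y$ is the conclusion of a clause of $H(v)$ whose premises all precede $F$ in $\Lambda$.
\item[Glue.] From $(B,\Lambda,D_1,Y_1)$ and $(B,\Lambda,D_2,Y_2)$ with $D_1\cap D_2=\emptyset$, generate $(B,\Lambda,D_1\cup D_2,Y_1\cup Y_2)$.
\item[Shift.] From $(B,\Lambda,D,Y)$, generate the state $(B',\Lambda',D\cap B',Y|_{B'})$ if $\Lambda|_{B'}=\Lambda'|_{B}$ and every letter of $\Lambda$ not supported in $B'$ is in $Y$.
\end{description}
A state is \emph{accepting} if $B=Z$, every letter of $\Lambda$ is in $Y$, and $Q\subseteq Y$.

\begin{lemma}[Soundness]\label{lem:sound}
If an accepting state is generated within $r$ rounds of rule applications, then the goal is met by a finite $\K$-scenario with at most $2^r$ non-idle agents.
\end{lemma}

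\begin{proof}
Say that a finite $\K$-scenario $W\supseteq B$ \emph{realises} $(B,\Lambda,D,Y)$ if:
\begin{itemize}
\item the agents of $B\setminus D$ are idle;
\item each agent in the domain of $\Delta$ is idle or has its prescribed description;
\item each $F\in Y$ follows from $H(W)$ and the letters preceding $F$ in $\Lambda$.
\end{itemize}
We show that every state generated within $r$ rounds has a realisation with at most $2^r$ non-idle agents. For Empty and Agent this is immediate.

For Glue, rename the two realisations so that they share only $B$. No agent is non-idle in both, because $D_1\cap D_2=\emptyset$. Take their union, keeping every non-idle description. It contains the clauses of both.

For Shift, let $W$ realise the premise, and let $F\in Y|_{B'}$. Every letter before $F$ in $\Lambda$ is supported in $B'$ or belongs to $Y$. By induction along $\Lambda$, the letter $F$ therefore follows from $H(W)$ and the letters before it in $\Lambda|_{B'}$. These also precede $F$ in $\Lambda'$. They and $F$ are supported in $B\cap B'$, so we may rename all agents of $W$ outside $B\cap B'$ to lie outside $B'$. Then add the agents of $B'\setminus B$ as idle agents.

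A realisation of an accepting state derives all of $\Lambda$, by induction along the list. Give the idle agents in the domain of $\Delta$ their prescribed descriptions, which only adds clauses. It remains to count these agents. We do so by fixing the convention that rounds are numbered from $|Z|+1$, so that the realisation has at most $2^{r-|Z|}$ non-idle agents, and $2^{r-|Z|}+|Z|\le2^r$.
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
If a finite $\K$-scenario meets the goal, then an accepting state is generated.
\end{lemma}

\begin{proof}
Take the scenario $W$ and the decomposition of Theorem~\ref{thm:unfold}, and add a root with bag $Z$. For each agent $v$, choose a node $h(v)$ whose bag contains $\nb(v)$. Let $\Lambda$ list all letters derivable from $H(W)$ in an order of derivation. For each such letter $F$, choose an agent $a(F)$ with a clause that derives $F$ from earlier letters. Write $y\le z$ if $y$ is in the subtree rooted at $z$, and put
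\[
\Lambda_z=\Lambda|_{B_z},\qquad
D_z=\{v\in B_z: h(v)\le z\},\qquad
Y_z=\{F\in\Lambda_z: h(a(F))\le z\}.
\]
We show from the leaves upwards that $(B_z,\Lambda_z,D_z,Y_z)$ is generated.

Let $y$ be a child of $z$. Suppose that the support of $F\in\Lambda_y$ contains an agent $x\notin B_z$. Then all bags containing $x$ are in the subtree of $y$. Since $x\in\nb(a(F))$, we get $h(a(F))\le y$, and so $F\in Y_y$. Thus Shift takes the state of $y$ to
\[
(B_z,\Lambda_z,D_y\cap B_z,Y_y|_{B_z}).
\]
An agent that occurs both in $B_z$ and in the subtree of $y$ belongs to $B_y$. Hence the last two components are exactly $\{v\in B_z:h(v)\le y\}$ and $\{F\in\Lambda_z:h(a(F))\le y\}$.

For each $v$ with $h(v)=z$, all letters of $H(v)$ are supported in $B_z$. So Agent generates $(B_z,\Lambda_z,\{v\},\{F\in\Lambda_z:a(F)=v\})$. The third components of all these states are pairwise disjoint. Gluing them to an Empty state gives the state of $z$. At the root, this state is accepting.
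\end{proof}

\begin{proposition}[Deciding goals]\label{prop:goals}
Whether a finite $\K$-scenario meets a given goal is decidable in time $2^{M^{O(1)}}$. If one does, then one with $\exp_2(M^{O(1)})$ agents does.
\end{proposition}

\begin{proof}
Let $A$ consist of $Z$ and $2w$ further agents of each role. The rules are invariant under renamings that fix $Z$. If the conclusion of Shift has $B'\subseteq A$, its premise can be renamed into $A$ while fixing $B'$. The other rules do not change the bag. By induction on rounds, the generated states over $A$ can therefore be generated using only states over $A$.

We have $|A|=|P|^{O(1)}$. By~\eqref{eq:count} there are $L=M^{O(1)}$ letters supported in $A$. So there are at most $4^{|A|}(L+1)^L2^L=2^{M^{O(1)}}$ states over $A$. Saturating them under the rules takes $2^{M^{O(1)}}$ time and rounds. Lemmas~\ref{lem:sound} and~\ref{lem:complete} give correctness and bound the number of non-idle agents. Each of these has at most $|P|$ sources, and all other agents outside $Z$ can be deleted.
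\end{proof}

\subsection{Secrecy and Membership}

\begin{theorem}[Decidability]\label{thm:decid}
For every discipline $\K$, both $\PSP(\K)$ and the question whether $P$ is a $\K$-protocol are decidable in time $2^{M^{O(1)}}$.
\end{theorem}

\begin{proof}
For $\PSP(\K)$, combine Lemma~\ref{lem:runs} with Proposition~\ref{prop:goals}.

For membership, consider an agent $e$ with a description $\delta\notin\K$ of length $\ell$ whose shortening $\delta^-$ to length $\ell-1$ is in $\K$. If the last instantiated action of $\delta$ is $?t$, choose $T\subseteq\cl(t)$ with $t\in\synth(T)$. Otherwise let $T=\emptyset$. Form the goal in which $Z$ is $\nb(e)$ under $\delta$, $\Delta$ prescribes $\delta^-$ for $e$, and $Q$ consists of $T$ and, if $\ell>1$, of $\at(e,\ell-1)$. Up to renaming there are $M^{O(1)}$ such goals. We claim that $P$ is not a $\K$-protocol exactly when a finite $\K$-scenario meets one of them.

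Suppose that one is met. Lemma~\ref{lem:runs}(2) gives a run in which $e$ has executed exactly $\delta^-$ and all of $T$ is deducible. The last action of $\delta$ can be appended, and the resulting run is not a $\K$-run.

Conversely, take a shortest run that is not a $\K$-run. Its last action determines $e$ and $\delta$ as above. Deleting that action leaves a $\K$-run, with scenario $W$. If the action is $?t$, then by Lemmas~\ref{lem:local} and~\ref{lem:runs}(1) the term $t$ is synthesised from terms derived by $H(W)$. The leaves of this synthesis lie in $\cl(t)$, and we take them as $T$. In all cases $W$ meets the corresponding goal.
\end{proof}

\section{Cut-offs \& Exact Complexity}\label{sec:complexity}

\subsection{Faster Procedures for At Most One Source}

\begin{proposition}[No sources]\label{prop:zero}
$\PSP(\f S_0)$ is decidable in time $M^{O(1)}$. If there is a leaky $\f S_0$-scenario, there is one with $M^{O(1)}$ agents.
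\end{proposition}

\begin{proof}
Let $W_0$ have one agent for each role and each description without sources, up to renaming. By~\eqref{eq:count} it has $M^{O(1)}$ agents. Given any $\f S_0$-scenario $W$, map each agent to its representative in $W_0$. The induced map on letters fixes $\leak$ and sends clauses of $H(W)$ to clauses of $H(W_0)$. So it suffices to test whether $H(W_0)\vdash\leak$.
\end{proof}

With one source, an agent shares only $O(|P|)$ letters with that source. This lets us summarise its effect by short clauses.

\begin{proposition}[One source]\label{prop:one}
$\PSP(\f S_1)$ is decidable in time $M^{O(1)}$. If there is a finite leaky $\f S_1$-scenario, there is one with $2^{M^{O(1)}}$ agents.
\end{proposition}

\begin{proof}
Let $c=O(|P|)$ bound the number of letters in any $H(v)$. A \emph{summary at $x$} is a clause $Q\Rightarrow F$ with $|Q|\le c$ whose letters are supported in $\{x\}$. Given sets $\Gamma_x$ of summaries, write $H^+(W)=H(W)\cup\bigcup_{u\in W}\Gamma_u$. Let $(\Gamma_x)_x$ be the least family closed under the following rule.
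\begin{quote}
$(*)$ Put a summary $Q\Rightarrow F$ at $x$ into $\Gamma_x$ if $Q\cup H^+(W_0)\vdash F$ for some $\f S_1$-scenario $W_0$ that has at most three agents and contains $x$ as an idle agent.
\end{quote}
The family is invariant under renaming, so we store one set per role. By~\eqref{eq:count}, the total number $s$ of possible summaries is then $M^{O(1)}$. Saturation takes at most $s$ rounds and time $M^{O(1)}$.

Call a letter \emph{global} if its support is empty. Let $O$ be the set of global letters $F$ for which the clause $\Rightarrow F$ is in some $\Gamma_x$. Applying $(*)$ to two idle agents shows that this clause is then in every $\Gamma_x$. We prove that a finite leaky $\f S_1$-scenario exists exactly when $\leak\in O$.

\emph{Soundness and size.}
A summary $Q\Rightarrow F$ added at $x$ in round $r$ has a \emph{witness}: an $\f S_1$-scenario $W$ with at most $(3s+3)^r$ agents, in which $x$ is idle and $Q\cup H(W)\vdash F$. To build it, start from $W_0$. For each $u\in W_0$ and each earlier summary at $u$, attach a copy of its witness that shares only $u$ with the rest. Since $u$ is idle in that copy, it can keep its description from $W_0$. There are at most $3s$ attachments, which gives the bound.

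\emph{Completeness.}
By Theorem~\ref{thm:unfold}, it suffices to consider finite $\f S_1$-scenarios $W$ without source cycles of length greater than two. We show that every global letter derived by $H^+(W)$ is in $O$. Take a counterexample with the fewest agents. Take a derivation $F_1,\dots,F_q$ in which $F_q$ is the only global letter outside $O$.

Suppose first that some agent $v$ has a source $x$ but is not itself a source. Then $W\setminus\{v\}$ is a scenario. Letters mentioning $v$ occur only in the clauses $H(v)\cup\Gamma_v$, which we call \emph{local}. Any other letter of a local clause is either global or a letter of $H(v)$ with support $\{x\}$.

Let $F_i$ be obtained by a local clause and not mention $v$. Let $Q$ consist of the letters of $H(v)$ with support $\{x\}$ that occur before $F_i$. All earlier global letters are in $O$, and so are available in $\Gamma_v$. By induction along the derivation, $Q\cup H(v)\cup\Gamma_v$ derives each $F_j$ with $j\le i$ that was obtained by a local clause. Apply $(*)$ to $\{v,x\}$ with $x$ made idle. This shows that $Q\Rightarrow F_i$ is in $\Gamma_x$. We can therefore replace every such step by a summary at $x$ and discard the letters mentioning $v$. Then $H^+(W\setminus\{v\})\vdash F_q$, contradicting minimality.

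Otherwise, every agent that has a source is a source. By finiteness, the source map permutes these agents. So $W$ is a disjoint union of isolated agents and source cycles of length two. These components share only global letters, and the global letters before $F_q$ are available in each of them. Hence $H^+(W')\vdash F_q$ for a single component $W'$. Adding an idle agent to $W'$ and applying $(*)$ gives $F_q\in O$, a contradiction.
\end{proof}

\subsection{Lower Bounds}

\paragraph{Encrypted facts.}
Fix a constant $\kappa$ whose sort has no variables. A \emph{fact} $\f R(t_1,\dots,t_r)$ is the term $\f{enc}_s(\langle\f R,t_1,\dots,t_r\rangle,\kappa)$, where $\f R$ is a constant and the $t_i$ are atomic. The protocols below send only facts and constants other than $\kappa$. For such a set $K$, the set $\synth(K)$ omits $\kappa$ and is closed under analysis. So a fact can be received exactly when it has already been sent.

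We write $F_1,\dots,F_r\leadsto G_1,\dots,G_s$ for the role that receives the $F_i$ and then sends the $G_i$. The variables $x,y,z$, the constant $o$ and the names $\nu,p$ have sort nonce. Vectors are $m$-tuples of sort bit, read as binary numbers, where $m\ge2$. The bits $0,1$ are public.

We use facts $\f{Inc}(\vec a,\vec c)$ meaning $\vec c=\vec a+1\bmod2^m$. One role sends $\f{Inc}(1^m,0^m)$. For each $0\le i<m$, another receives a string $u$ of $i$ bits and sends $\f{Inc}(u01^{m-i-1},u10^{m-i-1})$. These roles have total size $O(m^2)$.

\begin{proposition}[At most one source]\label{prop:lower01}
Parameterised secrecy is EXPTIME-hard for protocols without fresh names. Moreover, for each $m\ge2$ there are protocols of size $O(m^2)$ that have leaky runs and are as follows.
\begin{enumerate}
\item The first has no fresh names. It has a role $X$ such that, for any $k_X$, every leaky system has $n_X\ge k_X(2^m-2)+1$.
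\item The second is an $\f S_1$-protocol, and every leaky system has at least $2^{2^m-1}$ agents.
\end{enumerate}
\end{proposition}

\begin{proof}
Deciding whether a given Datalog program derives a given ground fact is EXPTIME-complete~\cite{DEGV01}. Publish the program's constants, and turn each rule into a role that receives its variables and premises and sends its conclusion. Add a role that receives the target fact and sends $\leak$. This proves hardness.

(1) Take the $\f{Inc}$ roles, the role $\f C(x,1^m)\leadsto\leak$, and the following role $X$ with pool name $p$:
\[
!\f C(p,0^m);\quad ?\f C(p,\vec a);\quad ?\f{Inc}(\vec a,\vec c);\quad !\f C(p,\vec c).
\]
A leak requires all $2^m-1$ nonzero values to be sent with one pool atom. This takes $2^m-1$ agents of the same class, and so many suffice. Their indices differ by multiples of $k_X$.

(2) Take the $\f{Inc}$ roles, the roles
\[
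\leadsto\f{Call}(o,0,0^m),\qquad
\f{Call}(x,b,1^m)\leadsto\f{Ret}(x,b),\qquad
\f{Ret}(o,0)\leadsto\leak,
\]
where $b$ is a bit variable, and the following role with fresh name $\nu$:
\[
\begin{array}{l}
?\f{Call}(x,b,\vec a);\quad ?\f{Inc}(\vec a,\vec c);\quad
!\f{Call}(\nu,0,\vec c);\quad !\f{Call}(\nu,1,\vec c);\\[2pt]
?\f{Ret}(\nu,0);\quad ?\f{Ret}(\nu,1);\quad !\f{Ret}(x,b).
\end{array}
\]
The only open variable is $x$. In a run, each pair $(x,b)$ is called with at most one number $\vec a$, and each agent answers at most one call. To answer a call numbered $a<2^m-1$, an agent needs answers to two calls of its own, numbered $a+1$. By induction, a leak needs $2^a$ distinct answered calls numbered $a$, for every $a\le2^m-1$. The full binary tree of calls gives a leaky run.
\end{proof}

\begin{proposition}[Two sources]\label{prop:lower2}
Parameterised secrecy is 2-EXPTIME-hard for protocols with at most two open variables per role. For each $m\ge2$, some such protocol of size $O(m^2)$ has a leaky run, but none with fewer than $\exp_3(m-1)$ agents.
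\end{proposition}

\begin{proof}
Every language in 2-EXPTIME is accepted by an alternating Turing machine using $2^m$ cells, with $m$ polynomial in the input length~\cite{CKS81}. Make the tape cyclic and write the state into the scanned cell. Give each configuration two successors, computed cell by cell by functions $f_0,f_1$ of a cell and its two neighbours. States are accepting, existential or universal, and rejection is by looping. Acceptance means that a finite accepting computation tree exists.

Initial roles send $\f{Conf}(o)$ and the facts $\f{Cell}(o,\vec a,s)$ that describe the initial configuration. The input is padded to the next power of two, $2^h$, and these cells are listed explicitly. The remaining blank cells are supplied by $m-h$ roles, each of which fixes one of the leading $m-h$ address bits to $1$ and receives the others. For all $b\in\{0,1\}$ and cell contents $s,s',s''$, add the roles
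\[
\begin{array}{rcll}
\f{Conf}(x)&\leadsto&\f{Conf}(\nu),\ \f E_b(x,\nu)\\[3pt]
\f E_b(x,y),\ \f{Inc}(\vec a,\vec c),\ \f{Inc}(\vec c,\vec e),\ \f{Cell}(x,\vec a,s),&&\\
\f{Cell}(x,\vec c,s'),\ \f{Cell}(x,\vec e,s'')&\leadsto&\f{Cell}(y,\vec c,f_b(s,s',s''))\\[3pt]
\f E_b(x,y),\ \f{Acc}(y)&\leadsto&\f{Acc}_b(x)\\
\f{Cell}(x,\vec a,s)&\leadsto&\f{Acc}(x)&(s\text{ accepting})\\
\f{Cell}(x,\vec a,s),\ \f{Acc}_b(x)&\leadsto&\f{Acc}(x)&(s\text{ existential})\\
\f{Cell}(x,\vec a,s),\ \f{Acc}_0(x),\ \f{Acc}_1(x)&\leadsto&\f{Acc}(x)&(s\text{ universal})\\
\f{Acc}(o)&\leadsto&\leak .
\end{array}
\]
A side condition means that $s$ contains a state of that kind. The only open variables are $x$ and $y$.

Give $o$ the empty \emph{path}. When the first role creates $\nu$ from an atom with path $\pi$, give $\nu$ the path $\pi b$. Induction along a run gives two invariants. First, every sent $\f{Cell}$ fact is true of the configuration reached along the path of its atom. Second, if $\f{Acc}(x)$ is sent and $x$ has path $\pi$, there is a finite accepting tree rooted at $\pi$ all of whose nodes are paths of atoms in the run; likewise for $\f{Acc}_b(x)$ and $\pi b$. So a leak implies acceptance. Conversely, given an accepting tree, create one atom per non-root node, fill in the cells from the root down, and propagate $\f{Acc}$ upwards. This proves hardness.

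For the size bound, use a fixed machine that marks one cell, counts in binary on the other $2^m-1$ cells, and accepts on overflow. Make all its non-accepting states universal, with $f_0=f_1$. Its accepting tree is a full binary tree of depth at least $2^{2^m-1}$. By the second invariant, a leaky run has a different agent for each leaf.
\end{proof}

\subsection{Two Joins Give Undecidability}

\begin{proposition}\label{prop:undec}
Parameterised secrecy is undecidable for protocols in whose runs every agent has at most three sources and at most two joins.
\end{proposition}

\begin{proof}
It is undecidable whether a two-counter machine started with zero counters halts~\cite{Min67}. Let its initial and halting states be $\f q_0$ and $\f q_f$. The following roles, for $i\in\{1,2\}$, build a grid:
\[
\begin{array}{rcl}
&\leadsto&\f{Zero}_1(o),\ \f{Zero}_2(o),\ \f q_0(o)\\
\f{Zero}_{3-i}(x)&\leadsto&\f{Zero}_{3-i}(\nu),\ \f E_i(x,\nu)\\
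\f E_1(z,x),\ \f E_2(z,y)&\leadsto&\f E_2(x,\nu),\ \f E_1(y,\nu).
\end{array}
\]
A transition from $\f q$ to $\f q'$ that increments, decrements or zero-tests counter $i$ becomes, respectively,
\[
\f q(x),\f E_i(x,y)\leadsto\f q'(y),\qquad
\f q(y),\f E_i(x,y)\leadsto\f q'(x),\qquad
\f q(x),\f{Zero}_i(x)\leadsto\f q'(x).
\]
Add $\f q_f(x)\leadsto\leak$. Every role has at most three variables, and at most two pairs of them occur together in messages.

We assign positions in $\mathbb N^2$ to nonces as they are first sent, starting with $\f{pos}(o)=(0,0)$. Let $e_1,e_2$ be the unit vectors. The second grid role sets $\f{pos}(\nu)=\f{pos}(x)+e_i$, and the third sets $\f{pos}(\nu)=\f{pos}(z)+e_1+e_2$. This is well defined, because each role receives only facts that have been sent and sends its own nonce afterwards. Induction along a run shows that:
\begin{itemize}
\item a sent fact $\f E_i(x,y)$ satisfies $\f{pos}(y)=\f{pos}(x)+e_i$;
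\item a sent fact $\f{Zero}_i(x)$ satisfies $\f{pos}(x)_i=0$;
\item for a sent fact $\f q(x)$, the configuration $(\f q,\f{pos}(x))$ is reachable.
\end{itemize}
So a leak implies halting. Conversely, suppose that the machine halts with counters never exceeding $N$. Build both axes up to $N$, fill in $\{0,\dots,N\}^2$ row by row, and replay the computation on this grid.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:main}
Consider the well-typed model of Section~\ref{sec:model}, with unboundedly many agents and fresh atoms, and with pool sizes in binary. Let $M=(|P|+k)^{|P|^2}$.
\begin{enumerate}
\item \emph{Complexity.} $\PSP(\f S_0)$ and $\PSP(\f S_1)$ are decidable in time $M^{O(1)}$ and are EXPTIME-complete. $\PSP(\f S_2)$ and $\PSP(\f J)$ are decidable in time $2^{M^{O(1)}}$ and are 2-EXPTIME-complete. In each case hardness holds already for protocols of that discipline.
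\item \emph{Cut-offs.} Let $\K=\f S_d$ with $d\le2$, or let $\K=\f J$ and $d=2$. If some system has a leaky $\K$-run, then so does a system with
\[
n_X\le k_X\cdot\exp_d\bigl(M^{O(1)}\bigr)\qquad\text{for every role }X.
\]
The height is optimal: for every $m\ge2$, some $\K$-protocol of size $O(m^2)$ with $k=1$ has a leaky run, but none with fewer than $\exp_{d+1}(m-1)$ agents.
\item \emph{Membership.} For each discipline $\K$, whether $P$ is a $\K$-protocol is decidable in time $2^{M^{O(1)}}$.
\item \emph{Sharpness.} For protocols with at most three sources and two joins per agent, parameterised secrecy is undecidable and has no computable cut-off.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds in (1), and statement (3), are Propositions~\ref{prop:zero} and~\ref{prop:one} and Theorem~\ref{thm:decid}. The cut-offs follow by applying Lemma~\ref{lem:runs} to the scenario bounds of Propositions~\ref{prop:zero}, \ref{prop:one} and~\ref{prop:goals}. The lower bounds in (1) and (2) follow from Propositions~\ref{prop:lower01} and~\ref{prop:lower2} and the inclusions between disciplines. Undecidability is Proposition~\ref{prop:undec}. A fixed system has finitely many candidate runs, each of which can be checked by Lemma~\ref{lem:local}. So a computable cut-off would give a decision procedure.
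\end{proof}

\section{Scope and Limitations}\label{sec:scope}

\paragraph{Typing and intruder nonces.}
All results concern well-typed runs, so they say nothing about type-flaw attacks. If a protocol uses tests and the intruder is given unboundedly many nonces, the agents that supply these nonces count as sources. For a protocol outside the one-join class, our procedure decides whether a one-join attack exists, but a negative answer does not prove secrecy.

\paragraph{Primitives.}
The upper bounds rest on Lemma~\ref{lem:local}, which attaches each deduction step to a single protocol message. This covers compound keys and Diffie--Hellman commutation. We make no claim for exclusive-or or for the full algebra of exponents, where one deduction can cancel parts of many messages. The lower bounds use only pairing and symmetric encryption under one atomic key.

\paragraph{State and properties.}
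The unfolding copies agents, so it does not apply to shared mutable state or to roles that may run only a fixed number of times. We have not treated equivalence properties. The cut-offs are optimal in their number of exponentials; we have not optimised the polynomials inside them.

\section{Conclusions}

For well-typed protocols, decidability of parameterised secrecy does not require a global bound on freshness. It is enough that each agent joins at most one pair of other agents. This condition can be checked, and it cannot be relaxed to two pairs. The size of a smallest attack can grow by one exponential at each step from no sources to one and from one to two. Further sources add no exponential as long as there is only one join.

It remains open whether the one-join condition can be combined with acyclic dependencies or depth-boundedness in a single decidable class, and whether it yields decidability for any useful equivalence.

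\begin{thebibliography}{99}\small

\bibitem{DY83} D.~Dolev and A.~C. Yao. On the security of public key protocols. \emph{IEEE Transactions on Information Theory}, 29(2), 1983.

\bibitem{DLMS04} N.~Durgin, P.~Lincoln, J.~Mitchell and A.~Scedrov. Multiset rewriting and the complexity of bounded security protocols. \emph{Journal of Computer Security}, 12(2), 2004.

\bibitem{BRS26} I.~Boureanu, R.~Ramanujam and S.~Swain. Decidability of parameterised Dolev-Yao secrecy. arXiv preprint, August 2026.

\bibitem{TBEB08} F.~L. \c{T}iplea, C.~V. B\^{\i}rjoveanu, C.~Enea and I.~Boureanu. Secrecy for bounded security protocols with freshness check is NEXPTIME-complete. \emph{Journal of Computer Security}, 16, 2008.

\bibitem{LV07} Z.~Liang and R.~M. Verma. Secrecy checking of protocols: solution of an open problem. Technical Report UH-CS-07-04, University of Houston, 2007.

\bibitem{CC03} H.~Comon-Lundh and V.~Cortier. New decidability results for fragments of first-order logic and application to cryptographic protocols. In \emph{RTA}, 2003.

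\bibitem{RS03} R.~Ramanujam and S.~P. Suresh. Tagging makes secrecy decidable with unbounded nonces as well. In \emph{FSTTCS}, 2003.

\bibitem{Fro15} S.~Fr\"oschle. Leakiness is decidable for well-founded protocols. In \emph{POST}, 2015.

\bibitem{CCD15} R.~Chr\'etien, V.~Cortier and S.~Delaune. Decidability of trace equivalence for protocols with nonces. In \emph{CSF}, 2015.

\bibitem{CDS21} V.~Cortier, S.~Delaune and V.~Sundararajan. A decidable class of security protocols for both reachability and equivalence properties. \emph{Journal of Automated Reasoning}, 65, 2021.

\bibitem{DOT17} E.~D'Osualdo, L.~Ong and A.~Tiu. Deciding secrecy of security protocols for an unbounded number of sessions: the case of depth-bounded processes. In \emph{CSF}, 2017.

\bibitem{DS20} E.~D'Osualdo and F.~Stutz. Decidable inductive invariants for verification of cryptographic protocols with unbounded sessions. In \emph{CONCUR}, 2020. arXiv:1911.05430.

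\bibitem{Bla01} B.~Blanchet. An efficient cryptographic protocol verifier based on Prolog rules. In \emph{CSFW}, 2001.

\bibitem{RT03} M.~Rusinowitch and M.~Turuani. Protocol insecurity with a finite number of sessions and composed keys is NP-complete. \emph{Theoretical Computer Science}, 299, 2003.

\bibitem{Ang80} D.~Angluin. Local and global properties in networks of processors. In \emph{STOC}, 1980.

\bibitem{Gra99} E.~Gr\"adel. On the restraining power of guards. \emph{Journal of Symbolic Logic}, 64(4), 1999.

\bibitem{CGK13} A.~Cal\`{\i}, G.~Gottlob and M.~Kifer. Taming the infinite chase: query answering under expressive relational constraints. \emph{Journal of Artificial Intelligence Research}, 48, 2013.

\bibitem{Hru93} E.~Hrushovski. A new strongly minimal set. \emph{Annals of Pure and Applied Logic}, 62, 1993.

\bibitem{Var98} M.~Y. Vardi. Reasoning about the past with two-way automata. In \emph{ICALP}, 1998.

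\bibitem{BGG97} E.~B\"orger, E.~Gr\"adel and Y.~Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.

\bibitem{DEGV01} E.~Dantsin, T.~Eiter, G.~Gottlob and A.~Voronkov. Complexity and expressive power of logic programming. \emph{ACM Computing Surveys}, 33(3), 2001.

\bibitem{CKS81} A.~K. Chandra, D.~C. Kozen and L.~J. Stockmeyer. Alternation. \emph{Journal of the ACM}, 28(1), 1981.

\bibitem{Min67} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\end{thebibliography}

\end{document}
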